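# Exponential Inapproximability of the State-Attack Budget for Opacity Violation in Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state attack tells an intruder whether the current state of a system lies in a fixed set. We consider live, fully observable nondeterministic automata with $n$ states. Their *attack budget* is the least number of state attacks with which an intruder can guarantee that a violation of current-state opacity (resp. anonymity) eventually occurs. For every fixed $0<\epsilon<1/2$, we prove that it is EXPTIME-hard to distinguish opacity budgets of at most $2^{n^{\epsilon}}$ from finite budgets of at least $2^{n^{1-\epsilon}}$, even with two events and one attacked state. Hence, unconditionally, no polynomial-time algorithm approximates the opacity budget within a factor $2^{n^{1-\epsilon}}$. Polynomial space achieves the factor $2^n$, and cannot achieve $2^{n^{1-\epsilon}}$ unless PSPACE = EXPTIME. The proof uses state attacks to veto challenges in a sum-check protocol. Anonymity behaves differently. For $n\ge3$, a finite anonymity budget is at most $\binom{n-1}{2}+1$, which is tight over unrestricted alphabets, and finiteness can be verified in polynomial time.

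## I. Introduction

Networked control systems reveal information about the plants they operate. In discrete event systems, privacy is commonly expressed through the state estimate of an outside observer. Anonymity requires that this estimate never be a single state, and opacity that it never consist of secret states only. See [2] for a survey.

Li and Hadjicostis [1] equip the observer with *state attacks*, which are one-bit queries about the current state. They ask whether $D$ attacks can force a violation, and study the question on an attack-observer with $O(D2^n)$ states. The least such $D$, which we call the attack budget, measures how well a system is protected. A designer would often be content with its order of magnitude, and might hope to obtain that cheaply. We show that for opacity this is impossible.

Without attacks, opacity verification is PSPACE-complete [3], and exponential time lower bounds are known under complexity hypotheses [4]. Opacity problems become EXPTIME-complete when a defender selects observation masks [3] or an attacker selects the actions of a game [5]. Algorithms that minimize the cost of observation are given in [6] for diagnosis and in [7] for partially observable Markov decision processes. For detectability, Shu and Lin [8] verify in polynomial time that the estimate periodically becomes a singleton. Balun and Masopust [9] prove that the analogous question for specified pairs of states is PSPACE-complete.

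The intruder of [1] controls only the timing of one fixed query, and an extra query never hurts it. Faced with a choice between two instants, it can attack at both for one more unit. A direct simulation of alternation, such as the one in Theorem 2, therefore separates only $D$ from $D+1$. A large gap between finite budgets needs another mechanism.

Our contributions, all for live and fully observable automata, are as follows.

1. The opacity budget is EXPTIME-hard to approximate within $2^{n^{1-\epsilon}}$, even with two events and one attacked state (Theorem 1 and Corollary 1). The exponent $1-\epsilon$ cannot be raised to $1$ unless PSPACE = EXPTIME.
2. Computing the opacity budget exactly takes time exponential in $n$, with no complexity assumption (Theorem 2).
3. Unless PSPACE = EXPTIME, some systems yield to $2^{n^\epsilon}$ attacks, while strategies implemented by polynomial-size circuits need at least $2^{n^{1-\epsilon}}$ (Theorem 3).
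4. For anonymity we determine the largest finite budget and the complexity of the threshold problem (Theorem 4).

| | Anonymity | Opacity |
|---|---|---|
| Largest finite budget ($n\ge3$) | $\binom{n-1}{2}+1$ | $2^{\Theta(n)}$ |
| Is the budget finite? | in P | PSPACE-complete |
| Is it at most $D$ (unary)? | PSPACE-complete | PSPACE-complete |
| Is it at most $D$ (binary)? | PSPACE-complete | EXPTIME-complete |

The algebraic tools we use are known. They are the sum-check protocol [10], its layered form due to Goldwasser, Kalai and Rothblum [11], and the merging of two claims by a linear combination [12]. The fact that few challenges turn a false claim into a true one is round-by-round soundness [13]. Arithmetization gives refereed games for EXPTIME in [14], and proof systems give inapproximability for PSPACE-hard functions in [15]. Storing a tape in parallel automaton runs goes back to [16]. The new step is to let the system choose the challenges, and to realize a paid veto of a challenge by a single state attack.

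## II. Preliminaries

A nondeterministic finite automaton (NFA) is a tuple $G=(X,E,\delta,X_0)$ with states $X$, events $E$, transition function $\delta:X\times E\to2^X$, and a nonempty set $X_0$ of initial states. We write $n=|X|$ and $\delta(B,e)=\bigcup_{x\in B}\delta(x,e)$. Throughout, all events are observable and $G$ is *live*, meaning that every state has an outgoing transition. The automaton comes with a set $X_A$ of attacked states and a set $X_S$ of secret states.

We use three standard facts [17], [18].

- *Savitch's theorem.* Reachability is decidable in polynomial space in graphs whose vertices have polynomial length and whose edges are decidable in polynomial space.
- *Time hierarchy.* We have P $\ne$ EXPTIME. Moreover, some language is decidable in time $2^{O(|w|)}$ but not in time $O(2^{|w|})$.
- *Alternation.* Every language decidable in time $2^{O(|w|)}$ is accepted by an alternating machine in space $O(|w|)$.

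## III. Attack budgets for anonymity and opacity

### A. Problem setup

The intruder knows $G$ and maintains a state estimate $B$, initially $X_0$. As in [1], a *play* repeats two steps forever.

1. The intruder decides whether to attack. If it does, the system replaces $B$ by a *part* of $B$, that is, a nonempty set among $B\cap X_A$ (result 1) and $B\setminus X_A$ (result 0).
2. The system selects an event $e$ with $\delta(B,e)\neq\emptyset$ and replaces $B$ by $\delta(B,e)$.

By König's lemma, every play is produced by some infinite run of $G$. A *strategy* determines the intruder's decisions from the history of the play. An estimate *violates anonymity* if $|B|=1$, and *violates opacity* if $B\subseteq X_S$. Both properties pass to nonempty subsets.

### B. Problem formulation

**Definition 1** (Attack budget). A strategy *enforces* a violation with $D$ attacks if every play consistent with it reaches a violating estimate after at most $D$ attacks. The least such $D$ over all strategies is denoted by $D_{an}(G)$ for anonymity and by $D_{op}(G)$ for opacity. It is $\infty$ if there is none. □

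An algorithm *approximates* a budget within a factor $\mu$ if, whenever the budget $D$ is finite, it outputs a number between $D$ and $\mu D$.

**Remark 1.** Definition 1 follows the wording of Problem 2 in [1], which asks that a violation be reached. The formal definitions and the final verifier of [1] instead ask that a violation always *remain reachable*. The two requirements differ. Let $X_0=\{1,2\}$, let event $a$ fix states $1,2,3$, and let event $b$ send $1$ and $2$ to $3$. A singleton estimate is always reachable, but none occurs along $aaa\cdots$.

All our statements refer to Definition 1. Remark 2 shows that the hardness of computing and approximating the opacity budget holds under both readings.

### C. Upper bounds

**Lemma 1.** The following hold for either budget.

1. The budget is finite if and only if attacking at every step leads to a violation in every play. It is then at most $2^n$. Finiteness is decidable in polynomial space.
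2. Whether the budget is at most $D$ is decidable in space polynomial in $D$ and the size of $G$.
3. The budget is computable in time $2^{O(n)}\mathrm{poly}(|E|)$, and can be approximated within $2^n$ in polynomial space.

*Proof.* 1) Along any run, the strategy that always attacks has post-attack estimates contained in the corresponding estimates of any other strategy. Hence it succeeds if any strategy does. It fails exactly when the system can reach, without a violation, a cycle of non-violating post-attack estimates. Savitch's theorem tests this. If there is no such cycle, these estimates are distinct until the first violation, so $2^n$ attacks suffice.

2) Let $W_d$ be the set of estimates from which $d$ attacks suffice, and let $H_0$ be the set of violating estimates. For $d\ge1$, let $H_d$ consist of $H_0$ and the estimates $B$ with the following property: each part $C$ of $B$ either is violating or satisfies $\delta(C,e)\in W_{d-1}$ for every $e$ enabled at $C$.

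Then $B\in W_d$ if and only if every attack-free play from $B$ meets $H_d$. Indeed, the intruder can wait until $H_d$ is met. Conversely, a successful strategy must eventually attack or see a violation, and the estimate lies in $H_d$ when this first happens. Savitch's theorem tests the condition given a subroutine for $W_{d-1}$, and the recursion has depth $D+1$.

3) For the exact value, compute $W_0,\dots,W_{2^n}$ explicitly. For the approximation, output $0$ if $X_0\in W_0$ and $2^n$ otherwise. ∎

## IV. Simulation of veto machines by state attacks

This section shows that state attacks can act as paid vetoes on the moves of a space-bounded computation.

**Definition 2** (Veto machine). A *veto machine* $M$ is a nondeterministic one-tape Turing machine. It is run on a tape $\tau$ of length $s\ge3$ whose end cells hold markers that are never overwritten or crossed. The head starts on the left marker $\vdash$, every move shifts it by one cell, and all nondeterministic choices are made on $\vdash$. The accepting state has no moves. We require every computation on $\tau$ to halt.

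A distinguished non-initial state $h$ is entered only on $\vdash$. It has exactly two moves, *take* and *skip*. A visit to $h$ is called an *offer*.

In the *veto game*, the system selects the moves of $M$. At each offer the intruder may first *veto*, which forces skip. The *veto number* $v(M,\tau)\in\mathbb N\cup\{\infty\}$ is the least worst-case number of vetoes with which the intruder can prevent acceptance. □

Any space-bounded program with guesses and offers can be put in this form with a constant-factor increase in space, by returning the head to $\vdash$ before each choice.

**Example 1.** A *toll* is an offer at which take leads to acceptance. The intruder must veto it, so a toll adds exactly one to the veto number of the rest of the computation. △

Let $M$ have states $Q$ and tape alphabet $\Sigma$. Write configurations as words of length $s$ over $\Gamma=\Sigma\cup(Q\times\Sigma)$, and put $\hat h=(h,\vdash)$. We associate three kinds of *rules* with $M$.

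- A right move from $(q,a)$ that writes $a'$ and enters $q'$ gives the rule $(q,a)\,b\to a'\,(q',b)$ for each $b\in\Sigma$. Those coming from take are *take rules*.
- A left move from $(q,a)$ that writes $a'$ and enters $q'$ gives the rule $b\,(q,a)\to(q',b)\,a'$ for each $b\in\Sigma$.
- Every pair $ab\in\Gamma^2$ that is not the left side of one of these rules has the *idle rule* $ab\to ab$, unless $a$ is a head symbol with no move.

A rule $ab\to a'b'$ *applies* to a word $abu$ and turns it into $b'ua'$. It thus rewrites the first two symbols and rotates the word.

All moves of a given head symbol have the same direction. Idle rules therefore carry a right-moving or halting head symbol to position 1, and a left-moving one to position 2. There, only the rules of its moves apply. Consequently, the maximal sequences of applicable rules from the initial configuration correspond exactly to the computations of $M$, and they are all finite. Each offer corresponds to exactly one word that begins with $\hat h$.

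**Definition 3** (Ring automaton). The ring automaton of $(M,\tau)$ has the states $(i,a)$ and $z_i$, for $1\le i\le s$ and $a\in\Gamma$, and one further state $g$. The states $(i,a)$ and $z_i$ have *position* $i$, and $g$ has position 1. The events are the rules and a symbol $\#$.

1. A rule $e=(ab\to a'b')$ has the following transitions:
   - $(1,a)\to(s,a')$ if $e$ is not a take rule, and $g\to(s,a')$ if it is;
   - $(2,b)\to(1,b')$, and also $(2,b)\to g$ if $b'=\hat h$;
   - $(i,d)\to(i-1,d)$ for all $i\ge3$ and $d\in\Gamma$.
2. The event $\#$ has the following transitions:
   - $(i,a)\to z_i$ for $i\ge2$;
   - $(1,a)\to z_1$ if $a$ is an accepting head symbol, and $(1,a)\to z_2$ otherwise;
   - $g\to z_2$;
   - $z_1\to z_s$, and $z_i\to z_{i-1}$ for $i\ge2$.
3. The initial states are $(1,a_1),\dots,(s,a_s)$, where $a_1\cdots a_s$ is the initial configuration.
4. The only attacked state is $g$. The secret states are those whose position is not 1. □

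**Lemma 2.** The ring automaton is live, and its opacity budget is $v=v(M,\tau)$. More precisely:

1. If $v<\infty$, some strategy with at most $v$ attacks produces infinitely many violations in every play.
2. Let $D<v$. Against every strategy with at most $D$ attacks, some play reaches, without a violation, an estimate from which no violation is reachable.
3. The rule sequence of each accepting computation, followed by $\#\#\cdots$, is generated by a run on which all attacks return 0. On this run, a violation occurs only if the intruder attacks at an offer that the computation takes.

*Proof.* The event $\#$ is enabled everywhere, so the automaton is live. By induction, a reachable estimate contains either only states $z_i$ or none of them. It has at most one state in each position, except that $g$ may accompany $(1,\hat h)$.

Call an estimate *intact* if it occupies all $s$ positions, and *damaged* otherwise. An estimate violates opacity exactly when position 1 is vacant, so intact estimates are not violating.

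*Damaged estimates.* Attacks only remove states. Every event other than the first $\#$ moves each vacancy down by one position, cyclically. The first $\#$ sends the states occupying any one position to a single state, so it leaves a vacancy. Thus a damaged estimate stays damaged, and position 1 is vacant infinitely often afterwards.

*Intact estimates.* The estimate $Z=\{z_1,\dots,z_s\}$ never changes. Any other intact estimate spells a word of $\Gamma^s$, and Definition 3 gives the following.

- Before the intruder's decision, the estimate contains $g$ exactly when the word begins with $\hat h$. An attack then either yields the damaged estimate $\{g\}$ or just removes $g$. At all other times an attack changes nothing.
- A rule keeps the estimate intact exactly when it applies to the word and, if it is a take rule, $g$ is present. The new estimate spells the rewritten word.
- The event $\#$ keeps the estimate intact exactly when the word begins with an accepting head symbol. The new estimate is $Z$.

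Sequences of applicable rules are finite. A play therefore stays intact forever if and only if all attacks return 0 and the play follows an accepting computation that skips every attacked offer, after which it stays at $Z$.

For 1), follow an optimal veto strategy, attacking where it vetoes, and stop attacking once the estimate is damaged. No play stays intact, so every play has infinitely many violations.

For 2), simulate the given strategy with all results equal to 0, and veto the offers at which it attacks. This uses at most $D<v$ vetoes, so some accepting computation is consistent with it. The corresponding play stays intact and reaches $Z$.

For 3), take the run that follows the second tape cell around the ring. This cell never holds $\hat h$, so the run avoids $g$ and all attacks return 0. The claim follows from the description of intact plays. ∎

**Lemma 3.** For fixed $M$, one can construct from $\tau$ in polynomial time a live NFA with two events, one attacked state and $\Theta(s)$ states for which Lemma 2 holds, with events replaced by binary codewords.

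*Proof.* The number of rules depends only on $M$. Choose a constant $\ell$ and assign to the rules distinct words of length $\ell$ over $\{e_0,e_1\}$ that end in $e_0$. All other words of length $\ell$ stand for $\#$.

For each state $x$ and each nonempty word $u$ shorter than $\ell$, add a non-secret, non-attacked state $(x,u)$ that records the prefix read so far. The $\ell$-th letter triggers the transitions of $x$ under the encoded event. The automaton is live, because a final $e_1$ always encodes $\#$. Inside a codeword no estimate is violating, and attacks return 0 and change nothing. ∎

**Remark 2.** By parts 1 and 2 of Lemma 2, an intruder with $D$ attacks can keep a violation reachable forever in these automata exactly when $D\ge v$. The two readings in Remark 1 therefore give the same opacity budget on them.

## V. Hardness of attack-enforced opacity violation

We now build a veto machine in which the system tries to prove a claim about an exponentially long computation. If the claim is false, a few vetoes in each round keep it false. If it is true, the intruder must veto every element of a large field.

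### A. Arithmetization

Let $L\in$ EXPTIME be decided by a deterministic one-tape machine. Describe its computation on an input $w$ by one bit for each time, cell and possible cell content. Each bit is an OR of constantly many ANDs of three bits of the preceding time. Split these into binary gates, and use gates with two equal inputs as wires.

This standard construction gives an integer $m\ge|w|$, polynomial in $|w|$, and layers $V_0,\dots,V_T:\{0,1\}^m\to\{0,1\}$ with $T=2^m$. They satisfy

$$V_t(x)=\phi_t\big(V_{t-1}(\lambda_t(x)),\,V_{t-1}(\rho_t(x))\big),\qquad V_T(0^m)=1\iff w\notin L.$$

Here $\phi_t(\alpha,\beta)$ is either $\alpha\beta$ or $\alpha+\beta-\alpha\beta$, and $\lambda_t,\rho_t$ give the two inputs of each gate. The data $\phi_t$, $\lambda_t(x)$, $\rho_t(x)$ and $V_0(x)$ are computable from $w,t,x$ in space $O(m)$. By padding, we may take $m$ larger than any given constant.

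Let $k$ be a parameter, let $p$ be the least prime above $2^k$, and let $\mathbb F=\mathbb F_p$. By Bertrand's postulate, $p\le 2^{k+1}$. For $x\in\{0,1\}^m$, put

$$\chi_x(u)=\prod_{i=1}^m\big(x_iu_i+(1-x_i)(1-u_i)\big).$$

On Boolean points, $\chi_x$ is the indicator of $x$. Define multilinear polynomials over $\mathbb F$ by

$$\tilde V_t(u)=\sum_{x\in\{0,1\}^m}\chi_x(u)V_t(x),\qquad K_t(u,y,y')=\sum_{x\in\{0,1\}^m}\chi_x(u)\,\chi_{\lambda_t(x)}(y)\,\chi_{\rho_t(x)}(y').$$

Then $\tilde V_t$ agrees with $V_t$ on Boolean points, and for all $u\in\mathbb F^m$,

$$\tilde V_t(u)=\sum_{y,y'\in\{0,1\}^m}K_t(u,y,y')\,\phi_t\big(\tilde V_{t-1}(y),\tilde V_{t-1}(y')\big).\tag{1}$$

### B. The veto machine

The subroutine *Challenge* makes one offer for each of $r=0,1,\dots,p-1$ in turn. It returns $r$ as soon as the offer for $r$ is taken. If all $p$ offers are skipped, the machine rejects.

**Algorithm 1** (Veto machine $M_L$). *Input:* $w$, $m$ and $k$.

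1. Compute $p$. Set $u,u'\leftarrow0^m$ and $\alpha,\alpha'\leftarrow1$.
2. For $t=T,T-1,\dots,1$, do the following.
   - (a) Set $r_0\leftarrow$ *Challenge* and $\gamma\leftarrow\alpha+r_0\alpha'$.
   - (b) For $j=1,\dots,2m$: guess a univariate polynomial $\psi$ over $\mathbb F$ of degree at most 2; reject unless $\psi(0)+\psi(1)=\gamma$; then set $r_j\leftarrow$ *Challenge* and $\gamma\leftarrow\psi(r_j)$.
   - (c) Set $y\leftarrow(r_1,\dots,r_m)$ and $y'\leftarrow(r_{m+1},\dots,r_{2m})$. Guess $\beta,\beta'\in\mathbb F$, and reject unless
     $$\gamma=\big(K_t(u,y,y')+r_0K_t(u',y,y')\big)\,\phi_t(\beta,\beta').$$
   - (d) Set $(u,u',\alpha,\alpha')\leftarrow(y,y',\beta,\beta')$.
3. Accept if $\alpha=\tilde V_0(u)$ and $\alpha'=\tilde V_0(u')$. Otherwise reject.

**Complexity Analysis 1.** The machine stores $O(m)$ field elements and $O(m)$ further bits. It finds $p$ by trial division, and evaluates $K_t$ and $\tilde V_0$ by adding their $2^m$ terms one at a time. Every computation halts. Hence, for a constant $\kappa$ depending only on $L$, the machine runs on a tape $\tau$ of length $s=\kappa mk$ that holds $w,m,k$ and blanks.

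**Lemma 4.** If $w\in L$, then $v(M_L,\tau)\le(4m+1)T$. If $w\notin L$, then $v(M_L,\tau)=p$. In the latter case, the system can choose its guesses, depending only on earlier challenges, so that $M_L$ accepts whatever values *Challenge* returns.

*Proof.* At the start of iteration $t$, call the claim *true* if $(\alpha,\alpha')=(\tilde V_t(u),\tilde V_t(u'))$. The initial claim is true exactly when $w\notin L$. Step 3 accepts exactly when the claim for $t=0$ is true.

Fix an iteration and a value of $r_0$. The polynomial

$$\Phi(y,y')=\big(K_t(u,y,y')+r_0K_t(u',y,y')\big)\,\phi_t\big(\tilde V_{t-1}(y),\tilde V_{t-1}(y')\big)$$

has degree at most 2 in each of its $2m$ variables. Put

$$S_j=\sum_{b\in\{0,1\}^{2m-j}}\Phi(r_1,\dots,r_j,b),\qquad \psi_j^*(\xi)=\sum_{b\in\{0,1\}^{2m-j}}\Phi(r_1,\dots,r_{j-1},\xi,b).$$

Each $\psi_j^*$ has degree at most 2. By (1) and these definitions,

$$S_0=\tilde V_t(u)+r_0\tilde V_t(u'),\quad \psi_j^*(0)+\psi_j^*(1)=S_{j-1},\quad \psi_j^*(r_j)=S_j,\quad S_{2m}=\Phi(r_1,\dots,r_{2m}).\tag{2}$$

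*(Case $w\in L$.)* We show that $4m+1$ vetoes keep a false claim false through one iteration, unless the machine rejects.

In step (a), the difference

$$\big(\alpha-\tilde V_t(u)\big)+r_0\big(\alpha'-\tilde V_t(u')\big)$$

is a nonzero polynomial of degree at most 1 in $r_0$. The intruder vetoes its root, if there is one and it is offered. Afterwards $\gamma\ne S_0$.

In step (b), suppose that $\gamma\ne S_{j-1}$ and that $\psi$ passes the test. By (2), $\psi\ne\psi_j^*$. The guess $\psi$ precedes the offers, so the intruder can veto the at most two roots of $\psi-\psi_j^*$. Afterwards $\gamma\ne S_j$.

In step (c), we therefore have $\gamma\ne\Phi(y,y')$. Any pair $(\beta,\beta')$ that passes the test differs from $(\tilde V_{t-1}(y),\tilde V_{t-1}(y'))$, so the next claim is false. Over all $T$ iterations, at most $(4m+1)T$ vetoes prevent acceptance.

*(Case $w\notin L$.)* Let the system always guess $\psi=\psi_j^*$ and $(\beta,\beta')=(\tilde V_{t-1}(y),\tilde V_{t-1}(y'))$. By (2), all tests pass and all claims are true, whatever the challenges are.

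Against fewer than $p$ vetoes, the system takes the first unvetoed offer in each call of *Challenge*, and the machine accepts. On the other hand, vetoing all $p$ offers of the first call forces rejection. Thus the veto number is $p$. ∎

### C. Inapproximability

**Theorem 1** (Exponential gap for the opacity budget). Fix $0<\epsilon<1/2$ and $L\in$ EXPTIME. From a word $w$ one can construct in polynomial time a live NFA $G_w$ with two events, one attached set $X_A$ of size one, and a set of secret states, such that the following hold, where $n$ is its number of states.

1. If $w\in L$, then $D_{op}(G_w)\le2^{n^\epsilon}$.
2. If $w\notin L$, then $2^{n^{1-\epsilon}}\le D_{op}(G_w)<\infty$.
3. If $w\notin L$, there is a probability distribution on the runs of $G_w$, independent of the intruder, under which every randomized intruder with at most $2^{n^{1-\epsilon}}$ attacks obtains a violation with probability at most $2^{-n^{1-\epsilon}}$.

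The number $n$ can be made larger than any prescribed constant.

*Proof.* Choose an integer $C>1/\epsilon$ and put $k=m^C$. Let $G_w$ be the automaton of Lemma 3 for $(M_L,\tau)$. Then $n=\Theta(m^{C+1})$, and so

$$m=o(n^\epsilon),\qquad n^{1-\epsilon}=o(k),\qquad m=o(k).\tag{3}$$

By Lemmas 2–4, $D_{op}(G_w)\le(4m+1)2^m$ if $w\in L$, and $D_{op}(G_w)=p>2^k$ otherwise. For large $m$, (3) gives 1) and 2).

For 3), draw the $(2m+1)T$ challenges independently and uniformly from $\mathbb F$, and use the guesses of Lemma 4. This defines a random accepting computation, and Lemma 2(3) turns it into a random run. All attacks on this run return 0, and a violation requires an attack at an offer that is taken.

Consider a deterministic intruder with at most $D$ attacks. Fix one call of *Challenge* and all earlier challenges. The observations up to the offer for $r$ are the same for all values of the current challenge that are at least $r$. We may therefore define $R$ as the set of values $r$ whose offer the intruder attacks if that offer is reached. All these attacks occur when the challenge is $p-1$, so $|R|\le D$. The taken offer is thus attacked with probability $|R|/p\le D/p$.

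A union bound over all calls shows that the probability of a violation is at most

$$(2m+1)\,2^{m-k}D.$$

Averaging over the intruder's coins gives the same bound for randomized intruders. For $D\le2^{n^{1-\epsilon}}$ and large $m$, it is at most $2^{-n^{1-\epsilon}}$ by (3). ∎

**Corollary 1.** For every fixed $0<\epsilon<1$, approximating $D_{op}$ within $2^{n^{1-\epsilon}}$ is EXPTIME-hard, even for live NFAs with two events, one attacked state and a finite budget. No polynomial-time algorithm achieves this factor. No polynomial-space algorithm does unless PSPACE = EXPTIME.

*Proof.* Apply Theorem 1 with $\epsilon'=\epsilon/2$. For large $n$ we have $2^{n^{\epsilon'}}\cdot2^{n^{1-\epsilon}}<2^{n^{1-\epsilon'}}$, so the approximation decides $L$. The polynomial-time statement follows from P $\ne$ EXPTIME. ∎

### D. Exact verification

**Theorem 2** (Verification of attack-enforced opacity violation). For live NFAs, the following hold.

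1. Deciding $D_{op}(G)\le D$ is EXPTIME-complete for binary $D$.
2. There is a constant $c>0$ such that no deterministic Turing machine decides it in time $O(2^{cn})$, even with two events, one attacked state and $D\le2^n$.
3. For unary $D$ the problem is PSPACE-complete, and so is deciding $D_{op}(G)<\infty$.

*Proof.* All upper bounds follow from Lemma 1. Hardness in 1) follows from Theorem 1.

For 2), let $L$ be decidable in time $2^{O(|w|)}$ but not in time $O(2^{|w|})$, and take an alternating linear-space machine for $L$. Using a step counter, assume that every non-final configuration has two successors and that every computation has exactly $T=2^{\Theta(|w|)}$ steps. A linear-space veto machine simulates it as follows.

- At a universal configuration, it charges a toll (Example 1) and lets the system select a successor.
- At an existential configuration, it makes an offer. On take, it charges a toll and moves to the first successor. On skip, it moves to the second successor.
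- At a final configuration, it charges a toll if that configuration is rejecting. It then halts without accepting.

We claim that a configuration with $i$ steps remaining has veto number $i$ if it is accepting in the alternating sense, and $i+1$ otherwise. This holds for $i=0$. For $i>0$, let $v_1,v_2\in\{i-1,i\}$ be the veto numbers of the successors. A universal configuration has veto number $1+\max(v_1,v_2)$. At an existential configuration the intruder chooses whether to veto, so the veto number is

$$\min\{1+v_2,\ \max(1+v_1,\,v_2)\}=1+\min(v_1,v_2),$$

because $v_2\le1+v_1$. This proves the claim.

Lemma 3 now gives an automaton $G$ with $n\le\kappa'|w|$ states, for a constant $\kappa'$, such that $w\in L$ if and only if $D_{op}(G)\le T$. Padding the tape ensures $T\le2^n$. An algorithm running in time $O(2^{n/\kappa'})$ would decide $L$ in time $O(2^{|w|})$, a contradiction.

For 3), use a deterministic machine without offers that decides a PSPACE-complete language on a padded tape. Its veto number is $\infty$ if it accepts and $0$ otherwise. Lemma 3 gives both hardness claims. ∎

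The automata in part 2 have budget $T$ or $T+1$, which is $2^{\Omega(n)}$. With Lemma 1, this shows that the largest finite opacity budget is $2^{\Theta(n)}$.

## VI. Synthesis of compact attack strategies

The strategies in [1] are explicit Mealy automata, which may have exponentially many states. One might hope to store a nearly optimal strategy symbolically.

**Definition 4** (Circuit strategy). A *circuit strategy* is a Mealy automaton whose memory is a bit vector and whose update and attack decision are computed by Boolean circuits. Its *size* is the total number of memory bits and gates. □

**Theorem 3** (Cost of compact strategies). Assume PSPACE $\ne$ EXPTIME. Fix $0<\epsilon<1/2$ and a polynomial $\pi$. There are arbitrarily large live NFAs $G$, with two events and one attacked state, that have both of the following properties.

1. $D_{op}(G)\le2^{n^\epsilon}$.
2. No circuit strategy of size at most $\pi(n)$ enforces an opacity violation with fewer than $2^{n^{1-\epsilon}}$ attacks.

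*Proof.* Suppose not, and apply Theorem 1, with $n$ large, to an EXPTIME-complete language $L$. Let $p\ge2^{n^{1-\epsilon}}$ be the prime used in its proof. If $w\in L$, some circuit strategy of size at most $\pi(n)$ enforces a violation in $G_w$ with fewer than $p$ attacks. If $w\notin L$, no strategy does.

These cases can be distinguished in polynomial space. Enumerate all circuit strategies of size at most $\pi(n)$. For each, consider the graph of triples consisting of the estimate, the memory and the number of attacks so far. Stop a path at its first violation or when the count reaches $p$. The strategy fails exactly when the count $p$ or a cycle of non-violating triples is reachable. The triples have polynomial length, so Savitch's theorem applies. Hence $L\in$ PSPACE, a contradiction. ∎

## VII. Verification of attack-enforced anonymity violation

The constructions of [1] treat anonymity and opacity in the same way. Under Definition 1, however, anonymity budgets are far smaller. The upper bound below adapts the detector of [8].

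**Definition 5** (Pair graph). The vertices of the *pair graph* are the two-element subsets of $X_A$ and of $X\setminus X_A$. There is an edge $P\to P'$ if $P'\subseteq\delta(P,e)$ for some event $e$. A vertex is *initial* if it is contained in $X_0$. □

**Theorem 4** (Anonymity budget). For live NFAs with $n\ge3$ states, the following hold.

1. $D_{an}(G)<\infty$ if and only if no cycle of the pair graph is reachable from an initial vertex. This is decidable in polynomial time.
2. If $D_{an}(G)<\infty$, then $D_{an}(G)\le\binom{n-1}{2}+1$. For every $n\ge3$, equality holds for some NFA with one attacked state and $\binom{n-1}{2}+1$ events.
3. Deciding $D_{an}(G)\le D$ is PSPACE-complete, for unary or binary $D$.

*Proof.* 1) Let the intruder attack at every step, and let $C_0,C_1,\dots$ be the post-attack estimates. Given a path $P_0,P_1,\dots$ from an initial vertex, the system can choose events and results so that $P_i\subseteq C_i$ for all $i$. A reachable cycle therefore lets it avoid singletons forever.

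Conversely, suppose that $C_0,\dots,C_t$ all have at least two states. Choose any pair $P_t\subseteq C_t$. Given $P_{i+1}\subseteq C_{i+1}$, choose a predecessor in $C_i$ for each of its two states, under the event that occurred. If the two predecessors coincide, add another state of $C_i$. This gives a pair $P_i\subseteq C_i$ with $P_i\to P_{i+1}$, and $P_0$ is initial.

Thus, if no cycle is reachable, a singleton occurs within $J+1$ attacks, where

$$J=\binom{|X_A|}{2}+\binom{n-|X_A|}{2}$$

is the number of vertices. Lemma 1(1) completes the proof of 1).

2) If $X_A$ is $\emptyset$ or $X$, attacks change nothing, so a finite budget is 0. Otherwise $J\le\binom{n-1}{2}$, which gives the upper bound.

For equality, take $X=\{1,\dots,n-1,g\}$ and $X_A=\{g\}$. List the pairs of $\{1,\dots,n-1\}$ as $P_1,\dots,P_J$, and put $X_0=P_1\cup\{g\}$. The only transitions are the following.

- For $1\le i<J$, event $e_i$ maps $P_i$ bijectively onto $P_{i+1}$, and also sends both states of $P_i$ to $g$.
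- Event $e_J$ sends each state of $P_J$ to both $1$ and $g$.
- Event $e_0$ sends $g$ to every state of $X_0$.

This automaton is live. The only edges of its pair graph are $P_i\to P_{i+1}$, so its budget is finite.

Let the system answer 0 to every attack, generate $e_i$ from the estimate $P_i$, and generate $e_0$ whenever the intruder declines to attack. Until the first violation, the estimate before each decision is some $P_i\cup\{g\}$ or $\{1,g\}$, and declining resets it to $X_0$. A singleton therefore requires $J+1$ consecutive attacks.

3) For membership, use 1) if $D\ge\binom{n-1}{2}+1$, and Lemma 1(2) otherwise.

For hardness, take the machine $M$ from the proof of Theorem 2(3) and its ring automaton from Definition 3. Change $X_A$ to the set of all states in position 1, and put $D=s-2$. The state $g$ is unreachable. Hence estimates contain at most one state per position, and their size never increases.

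Suppose that $M$ accepts. The system generates the accepting rule sequence followed by $\#\#\cdots$, and answers 0 to attacks. These events neither remove nor merge states of the estimate, and each attack removes at most one state. After $s-2$ attacks at least two states remain, so $D_{an}>D$.

Suppose that $M$ does not accept. The intruder waits until the estimate is damaged, which happens in every attack-free play. At most $s-1$ states then remain. From then on it attacks whenever position 1 is occupied and the estimate is not a singleton. Every infinite run visits position 1 infinitely often, and each such attack decreases the size of the estimate. Thus $D_{an}\le s-2=D$. ∎

## VIII. Conclusions

For live, fully observable automata, the number of state attacks needed to enforce an opacity violation is EXPTIME-hard to approximate within $2^{n^{1-\epsilon}}$, even with two events and one attacked state. Unless PSPACE = EXPTIME, compact strategies can lose a comparable factor. For anonymity, quadratically many attacks suffice whenever any number does, and whether any number does can be checked in polynomial time.

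Two questions remain open. The first is whether polynomial space can approximate the opacity budget within $2^{cn}$ for every constant $c>0$. The second is whether polynomial time can approximate a positive anonymity budget substantially better than the quadratic factor given by Theorem 4.

## References

[1] X. Li and C. N. Hadjicostis, "Synthesis of state-attack strategies for anonymity and opacity violation in discrete event systems," arXiv:2510.22657, 2025.

[2] X. Yin, "Opacity in discrete event systems: A perspective and overview," arXiv:2602.22713, 2026.

[3] F. Cassez, J. Dubreil, and H. Marchand, "Synthesis of opaque systems with static and dynamic masks," *Formal Methods in System Design*, vol. 40, no. 1, 2012.

[4] J. Balun, T. Masopust, and P. Osička, "Speed me up if you can: Conditional lower bounds on opacity verification," arXiv:2304.09920, 2023.

[5] B. Maubert, S. Pinchinat, and L. Bozzelli, "Opacity issues in games with imperfect information," arXiv:1106.1233, 2011.

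[6] F. Cassez and S. Tripakis, "Fault diagnosis with dynamic observers," arXiv:1004.2810, 2010.

[7] N. Bertrand and B. Genest, "Minimal disclosure in partially observable Markov decision processes," in *Proc. FSTTCS*, 2011, pp. 411–422.

[8] S. Shu and F. Lin, "Generalized detectability for discrete event systems," *Systems & Control Letters*, vol. 60, no. 5, pp. 310–317, 2011.

[9] J. Balun and T. Masopust, "On verification of D-detectability for discrete event systems," arXiv:1912.07312, 2019.

[10] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *Journal of the ACM*, vol. 39, no. 4, 1992.

[11] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," *Journal of the ACM*, vol. 62, no. 4, 2015.

[12] A. Chiesa, M. A. Forbes, and N. Spooner, "A zero knowledge sumcheck and its applications," arXiv:1704.02086, 2017.

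[13] R. Canetti, Y. Chen, J. Holmgren, A. Lombardi, G. N. Rothblum, R. D. Rothblum, and D. Wichs, "Fiat–Shamir: From practice to theory," in *Proc. STOC*, 2019.

[14] U. Feige and J. Kilian, "Making games short," in *Proc. STOC*, 1997.

[15] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Probabilistically checkable debate systems and approximation algorithms for PSPACE-hard functions," in *Proc. STOC*, 1993.

[16] D. Kozen, "Lower bounds for natural proof systems," in *Proc. FOCS*, 1977.

[17] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

[18] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, "Alternation," *Journal of the ACM*, vol. 28, no. 1, 1981.
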